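# Bregman Divergence with Coupled Kernels: Limit Cycles and the Two Convergent Geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex-concave kernel induces a saddle Bregman divergence, in which the geometry of each player may depend on the position of the other. Existing convergence guarantees use only separable kernels. In this work we show that no other choice works. If each player has at least two coordinates and the kernel is not separable plus bilinear, then some strongly convex-concave polynomial gives the proximal dynamics an attracting limit cycle. We then classify all analytic state-dependent preconditioners that converge on every strongly monotone problem. Up to a rescaling of time there are exactly two families. One is mirror descent. The other consists of the Killing tensors of flat space, which in general admit no mirror map. As an application, we show that gradient descent-ascent on square matrix factors can cycle on a strongly convex-concave game.

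## 1 Introduction

First-order methods for the saddle-point problem $\min_x\max_y f(x,y)$ can gain a great deal from a well-chosen geometry. The usual device is to give each player a Bregman divergence [2, 3]. Shi, Zhang and Yu [1], in developing a variance-reduced method of this kind, defined a divergence for an arbitrary convex-concave kernel $\phi(x,y)$ and proved a Pythagorean inequality for it. Their algorithm, however, is run only with $\phi=\psi_{\mathsf x}(x)-\psi_{\mathsf y}(y)$. A coupled kernel would let each player adapt its geometry to the opponent. *Which coupled kernels still give a convergent method?*

With small steps, the method becomes gradient descent-ascent preconditioned by a state-dependent metric. So the question is part of a broader one: which metrics solve all monotone problems? In minimization every metric decreases the objective. In a game a metric can pump energy into the rotation of the players. For example, take $\phi=\frac12(x^2-y^2)+\frac16x^3y$ on $(-1,1)^2$ and $f=xy$. The dynamics are $(1+xy)\dot x=-y$, $\dot y=x$, and
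$$\tfrac{d}{dt}\tfrac12(x^2+y^2)=\frac{x^2y^2}{1+xy}\ge0 .$$

The known positive results rest on Hessian metrics. Alvarez, Bolte and Brahic [4] showed that these are exactly the metrics for which every field $z\mapsto z-z^\star$ is a gradient, which is the property behind the Bregman Lyapunov function. Mertikopoulos and Sandholm [5] studied game dynamics for general metrics and proved global convergence in strictly contractive games for Hessian ones. Mirror descent without a mirror map was proposed in [6]. Vyas and Bullins [7] recently analyzed proximal methods built on a general mirror operator, with bounds that contain additional loop-integral errors. For a different class of dynamics, an example of Hofbauer and Sandholm [8] shows that a loss of integrability can cause cycling. These results show where one proof technique applies. They do not determine which geometries converge.

We make three contributions. (a) Every coupled saddle kernel cycles on some strongly convex-concave problem, provided both players have dimension at least two. This dimension bound is sharp (§4). (b) In every dimension, an analytic metric converges on all strongly monotone problems if and only if it is a scalar multiple of a Hessian metric or of a Killing tensor (§4). Thus the natural converse to [5] is false, and we identify all the analytic exceptions. We are not aware of an earlier use of the second family in optimization. (c) The parametrization $X=WW^\top$ can destroy convergence in games even with no rank constraint (§5). All three follow from a construction that turns a local defect of the metric into an attracting cycle (§3).

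## 2 Saddle Kernels and Preconditioned Flows

This section fixes the objects of study. Proofs are in Appendix A. Smooth means $C^\infty$.

**Saddle kernels.** Let $\Omega=\Omega_{\mathsf x}\times\Omega_{\mathsf y}\subseteq\mathbb R^m\times\mathbb R^n$ be open and convex. A *saddle kernel* is a smooth $\phi$ on $\Omega$ with $\nabla_{xx}\phi\succ0\succ\nabla_{yy}\phi$. Its divergence [1, Eq. (6)] is
$$\Delta_\phi(z',z)=\Delta_{\phi(\cdot,y)}(x',x)+\Delta_{-\phi(x,\cdot)}(y',y),$$
where the two terms are ordinary Bregman divergences. The corresponding proximal update is
$$z_{t+1}=\arg\min_x\max_y\ \eta_t f(x,y)+\Delta_{\phi(\cdot,y_t)}(x,x_t)-\Delta_{-\phi(x_t,\cdot)}(y,y_t).\tag{1}$$
A bilinear term in $\phi$ does not affect $\Delta_\phi$. We therefore call $\phi$ *coupled* if it is not of the form $\psi_{\mathsf x}(x)-\psi_{\mathsf y}(y)+x^\top Ky$.

**Flows and cycles.** A *metric* is a smooth field $g$ of positive definite matrices on an open convex set $\Omega\subseteq\mathbb R^N$. We write $g_z(a,b)=a^\top g(z)b$. A *problem* is a smooth map $F:\mathbb R^N\to\mathbb R^N$ with a zero $z^\star\in\Omega$ that is strongly monotone:
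$$\langle F(z')-F(z),z'-z\rangle\ge\mu|z'-z|^2\quad\text{for some }\mu>0 .$$
It is a *saddle problem* if $F$ is the signed gradient $(\nabla_xf,-\nabla_yf)$ of some $f$. We study the flow
$$g(z)\dot z=-F(z).\tag{2}$$
We call $g$ *convergent* if, for every problem, every trajectory that stays in a compact subset of $\Omega$ tends to $z^\star$. A *cycle* is a nonconstant periodic orbit whose return map has all eigenvalues strictly inside the unit circle. It attracts an open set of initial points. Multiplying $g$ by a smooth positive function only rescales time, so it affects neither notion.

**From flows to algorithms.** By the implicit function theorem, the update (1) satisfies
$$z_{t+1}=z_t-\eta_tg(z_t)^{-1}F(z_t)+O(\eta_t^2)\tag{3}$$
uniformly on compact sets, with $g=g_\phi:=\nabla_{xx}\phi\oplus(-\nabla_{yy}\phi)$. So do mirror descent, mirror prox, and the inner iteration of Breg-SVRG [1] with a single component, when they are run with $\Delta_\phi$. The following standard fact shows that small steps cannot escape a cycle.

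**Proposition 1.** *If (2) has a cycle, then for each iteration of the form (3) there are $\eta_0>0$ and a compact neighborhood of the cycle, not containing $z^\star$, that the iteration never leaves when all $\eta_t\le\eta_0$.*

**Two families of metrics.** A metric is *Hessian* if $g=\nabla^2\psi$. It is *Killing* if $\partial_hg(h,h)=0$ for all $h$ at every point. Equivalently, a displacement has the same length at both of its ends:
$$g_z(z'-z,z'-z)=g_{z'}(z'-z,z'-z).\tag{4}$$
Killing tensors are classical in mechanics [10]. Examples are $g_z(h,h)=|h|^2+\sum_k(z^\top S_kh)^2$ with skew matrices $S_k$.

**Proposition 2.** *If $g=\lambda g_0$, where $\lambda$ is a smooth positive function and $g_0$ is Hessian or Killing, then $g$ is convergent.*

The Hessian case is the familiar one [4, 5]. In the Killing case the Lyapunov function is the dual norm of $F$, as in Rosen's argument for a constant metric [11].

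The second family is not contained in the first. On $\mathbb R^3$, let $g_z(h,h)=|h|^2+(z_1h_2-z_2h_1)^2$, and suppose $\lambda g$ is Hessian. Then $\partial_k(\lambda g_{ij})$ is symmetric in $i,j,k$. Since $g_{13}=g_{23}=0$, we get $\partial_1(\lambda g_{33})=\partial_2(\lambda g_{33})=\partial_3(\lambda g_{11})=0$, so $\lambda$ is constant. This is impossible, because $\partial_2g_{11}=2z_2$ and $\partial_1g_{12}=-z_2$.

## 3 Limit Cycles under a General Metric

The point $z^\star$ is locally stable for every metric, so linearization detects nothing. We instead place a pure rotation at a chosen point and compute how much energy the metric adds to it.

**Normalization.** The substitution $z=z_0+Lw$ replaces $(g,F)$ by $(L^\top gL,L^\top F)$. It preserves the notions of §2, with $L$ block-diagonal in the saddle case. So we may assume that the chosen point is $0$ and that $g(0)=I$. At this point put
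$$T(a,b;c)=\partial_cg(a,b),\qquad U(a,b;c,d)=\partial_c\partial_dg(a,b),$$
extended multilinearly to complex vectors. We write $a\cdot b=a^\top b$ and $a^*=\bar a^\top$.

**Probes.** A *probe* consists of a subspace $V$, a real matrix $M$ and a complex vector $\xi$. The matrix preserves $V$ and $V^\perp$, and $M+M^\top\succ0$ on $V^\perp$. On $V$ we allow two forms.

- *Planar.* $V$ has an orthonormal basis $u,v$ with $Mu=v$ and $Mv=-u$, and $\xi=u+iv$.
- *Elliptic.* $V=V_{\mathsf x}\times V_{\mathsf y}$ is a product of two planes. In some orthonormal bases $M(x,y)=(-y,x)$ and $\xi=(\mathbf a,i\mathbf a)$, where $\mathbf a\in\mathbb C^2$ has linearly independent real and imaginary parts.

In both cases $M\xi=-i\xi$. A *saddle probe* is one where $M$ is the signed gradient of a quadratic and, in the planar case, $u\in\mathbb R^m$ and $v\in\mathbb R^n$. Define the vectors $\mathbf p=T(\cdot,\xi;\xi)$ and $\mathbf q=T(\xi,\xi;\cdot)$, and the *gain*
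$$\Gamma=\tfrac12\operatorname{Im}U(\xi,\xi;\bar\xi,\bar\xi)-\operatorname{Re}\big[(2\mathbf p-\mathbf q)^*(2i+M)^{-1}\mathbf p\big].\tag{5}$$

**Lemma 1.** *If a probe has $\Gamma>0$, then some polynomial problem has a cycle. For a saddle probe it can be taken to be a saddle problem.*

For a planar probe, $\Gamma$ is a positive multiple of the first Lyapunov coefficient of a Hopf bifurcation, and the proof uses the usual normal-form expansion [9]. The additional work is to create and stabilize the orbit using only monotone, or convex-concave, perturbations. Letting $M$ degenerate in two ways gives the following tests. Both lemmas are proved in Appendix B.

**Lemma 2.** *Suppose no problem has a cycle (respectively, $g$ is block-diagonal and no saddle problem has a cycle). Then the following hold at every point.*

*(a) Balance. For every probe (respectively, saddle probe),*
$$3\operatorname{Im}U(\xi,\xi;\bar\xi,\bar\xi)+2\operatorname{Re}\big[\mathbf q_V^*(M-2i)\mathbf p_V\big]=0,\tag{6}$$
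*where the subscript denotes orthogonal projection onto $V$.*

*(b) Resonance. Let $g$ be block-diagonal, and let $u,u'\in\mathbb R^m$ and $v,v'\in\mathbb R^n$ be orthonormal pairs. Put $\xi=u+iv$, $\zeta=u'+iv'$, $p=T(\zeta,\xi;\xi)$ and $q=T(\xi,\xi;\zeta)$. Then*
$$p=0\qquad\text{or}\qquad q/p\in(-\infty,2].\tag{7}$$

## 4 Convergent Geometries for Saddle-Point and Monotone Problems

We can now answer the question of §1. The proof is in Appendix C.

**Theorem 1.** *Let $m,n\ge2$ and let $\phi$ be a saddle kernel. If $\phi$ is not coupled, then $g_\phi$ is convergent. If $\phi$ is coupled, there is a strongly convex-concave polynomial $f$, with saddle point in $\Omega$, for which the flow of $g_\phi$ has a cycle. For an open set of initial points and all sufficiently small step sizes, the iterates of (1) then stay bounded away from the saddle point.*

The bound on the dimensions cannot be lowered. For example, let $y>0$ be scalar and take $\phi=y\,\psi(x)-h(y)$ with $\nabla^2\psi\succ0$ and $h''>0$. This kernel is coupled, but $g_\phi=y\,(\nabla^2\psi\oplus h''/y)$ is convergent by Proposition 2.

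Our second result treats arbitrary metrics. The proof is in Appendix D.

**Theorem 2.** *Let $g$ be a real-analytic metric on an open convex set $\Omega\subseteq\mathbb R^N$, $N\ge2$. Exactly one of the following holds.*

1. *$g=\lambda g_0$ for a smooth positive function $\lambda$ and a Hessian or Killing metric $g_0$. In this case $g$ is convergent.*
2. *Some polynomial strongly monotone problem has a cycle.*

**Discussions.** The two families arise because the balance test factorizes. For complex vectors with $\xi\cdot\xi=\xi\cdot\eta=0$, it implies
$$T(\xi,\xi;\xi)\,\big[T(\xi,\xi;\eta)-T(\eta,\xi;\xi)\big]=0 .$$
The first factor leads to Killing metrics and the second to Hessian metrics. Analyticity is used only to ensure that the same factor vanishes throughout $\Omega$. Theorem 1 does not need it. That theorem also does not follow from Theorem 2, because saddle problems form a smaller class of tests.

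Both theorems concern the iterates themselves, and they quantify over all condition numbers. They leave open the behavior of averaged iterates, and of a given metric on problems with a fixed condition number.

**Variants with large steps.** Like Bregman divergences, Killing metrics support a proximal point method with no restriction on the step size.

**Proposition 3.** *Let $g$ be a Killing metric on $\mathbb R^N$, let $F$ be a problem, and let $\eta>0$. The equation $g(z_{t+1})(z_{t+1}-z_t)=-\eta F(z_{t+1})$ always has a solution, and every resulting sequence converges linearly to $z^\star$.*

The proof, in Appendix A, uses the symmetry (4) in place of a Pythagorean inequality.

## 5 Application of the Resonance Test to Factorized Games

Gradient flow in the parametrization $x_j=w_j^2$ is entropic mirror flow [13]. More generally, convergence in hidden convex-concave games is known when each latent coordinate has its own parameters [12]. The matrix analogue fails.

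**Corollary 1.** *For every $d\ge2$ there is a strongly convex-concave polynomial $f(X,Y)$ on pairs of symmetric $d\times d$ matrices, with a positive definite saddle point, that has the following property. For an open set of initial square factors $(W,Z)$, the gradient descent-ascent flow on $f(WW^\top,ZZ^\top)$ drives $(WW^\top,ZZ^\top)$ to a nonconstant periodic orbit.*

*Proof.* Let $\mathcal L_XH=XH+HX$. The flow induces $\dot X=-2\mathcal L_X\nabla_Xf$ and $\dot Y=2\mathcal L_Y\nabla_Yf$. Up to a constant, this is (2) with the metric $\mathcal L_X^{-1}\oplus\mathcal L_Y^{-1}$. The first block satisfies
$$T(H,K;L)=-2\operatorname{tr}\big(\mathcal L_X^{-1}(H)\,L\,\mathcal L_X^{-1}(K)\big).$$
At $X=\operatorname{diag}(x_1,\dots,x_d)$, the matrices $H=E_{12}+E_{21}$ and $K=E_{11}$ are orthogonal in this metric. Moreover $T(K,H;H)\ne0$ and
$$T(H,H;K)/T(K,H;H)=2x_1/(x_1+x_2).$$
This ratio is unchanged when $H$ and $K$ are normalized. Use the normalized pair for both players, at $X=\operatorname{diag}(1,2,\dots,2)$ and $Y=I$. Then $p=p_1-ip_2$ with $p_1,p_2$ real and nonzero, while $q=\frac23p_1-ip_2$. So $q/p$ is not real and (7) fails. The proof of Lemma 2(b) gives a saddle probe with positive gain, and Lemma 1 gives the cycle. The preimage of its basin under $(W,Z)\mapsto(WW^\top,ZZ^\top)$ is open and nonempty. ∎

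## 6 Conclusions and Future Work

When both players have at least two coordinates, separability of a saddle Bregman divergence is necessary for convergence on all strongly convex-concave problems. Among analytic preconditioners for monotone problems, mirror descent has exactly one companion family. Two questions remain. One is whether Killing metrics can improve the condition number of natural learning problems. The other is whether a general block-diagonal metric, tested only on saddle problems, must also belong to one of the two families.

## A Proofs of the Propositions

*Proof of Proposition 1.* An asymptotically stable compact invariant set has a smooth Lyapunov function $E$ on a neighborhood [14]. This function vanishes on the set, and off the set it is positive with $\dot E<0$. Choose $c>0$ so that $\{E\le c\}$ is compact and omits $z^\star$. On $\{c/2\le E\le c\}$ the derivative $\dot E$ is uniformly negative, so a small step of (3) decreases $E$. A small step from $\{E\le c/2\}$ cannot leave $\{E\le c\}$. ∎

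*Proof of Proposition 2.* We may take $\lambda=1$. If $g=\nabla^2\psi$, let $E=\Delta_\psi(z^\star,z)$. Then $\dot E=-\langle F,z-z^\star\rangle\le-\mu|z-z^\star|^2$. If $g$ is Killing, let $E=F^\top g^{-1}F=g(\dot z,\dot z)$. Then
$$\dot E=-2\dot z^\top(\nabla F)\dot z-\partial_{\dot z}g(\dot z,\dot z)\le-2\mu|\dot z|^2 .$$
On a compact set, both cases give $\dot E\le-cE$ and $E\ge c|z-z^\star|^2$ for some $c>0$. ∎

*Proof of Proposition 3.* By (4) and monotonicity,
$$\langle g(z_t+d)d+\eta F(z_t+d),d\rangle\ge g_{z_t}(d,d)+\eta\langle F(z_t),d\rangle .$$
The right side is positive on a large sphere, so Brouwer's theorem gives a solution $d=z_{t+1}-z_t$.

Let $r_t^2=F(z_t)^\top g(z_t)^{-1}F(z_t)$. By (4), $d$ has length $\eta r_{t+1}$ in both $g(z_t)$ and $g(z_{t+1})$. Hence
$$\mu|d|^2\le\langle F(z_{t+1})-F(z_t),d\rangle\le\eta r_{t+1}(r_t-r_{t+1}),$$
so $r_t$ is nonincreasing. Using (4) again,
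$$\mu|z_t-z^\star|^2\le\langle F(z_t),z_t-z^\star\rangle\le r_t\,g_{z^\star}(z_t-z^\star,z_t-z^\star)^{1/2}.$$
Thus $|z_t-z^\star|\le Cr_t$. The iterates are bounded, and so $g(z_t)\preceq\Lambda I$ for some $\Lambda$. Then $|d|^2\ge\eta^2r_{t+1}^2/\Lambda$, which gives $r_{t+1}\le r_t/(1+\eta\mu/\Lambda)$. ∎

## B Proofs for Section 3

*Proof of Lemma 1.* We take $F(z)=Mz+\delta^3F_1(z/\delta)$, where $\delta>0$ is small and $F_1$ is a strongly monotone polynomial map with $F_1(0)=0$. Then $F$ is a problem with $z^\star=0$. In the variable $w=z/\delta$ the flow is
$$g(\delta w)\dot w+Mw+\delta^2F_1(w)=0.\tag{8}$$

**Step 1: reduction.** Let $V_+=\ker(i+M)$, and let $\Pi$ be the orthogonal projection onto it. The matrix $ik+M$ is invertible for integers $k\ne\pm1$, and $i+M$ is invertible on $V_+^\perp$. For $c\in V_+$ put $w_0(t)=ce^{it}+\bar ce^{-it}$, and consider
$$\dot w_1+Mw_1=-T(\cdot,\dot w_0;w_0),\qquad \dot w_2+Mw_2+2\operatorname{Re}\big(\mathcal N(c)e^{it}\big)=-R-F_1(w_0),$$
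where
$$R=T(\cdot,\dot w_1;w_0)+T(\cdot,\dot w_0;w_1)+\tfrac12U(\cdot,\dot w_0;w_0,w_0).$$
The right side of the first equation has only the harmonics $0,\pm2$. The second equation has a periodic solution exactly when
$$\mathcal N(c)=-\Pi\,[R+F_1(w_0)]_1,$$
where $[\cdot]_1$ is the coefficient of $e^{it}$. The periodic solutions are unique if we require $\Pi[w_1]_1=\Pi[w_2]_1=0$. By uniqueness and time translation, $w_j(t)=\iota_j(e^{it}c)$ for real-polynomial maps $\iota_j$, and $\mathcal N(e^{it}c)=e^{it}\mathcal N(c)$.

Put $\iota=\iota_0+\delta\iota_1+\delta^2\iota_2$. By construction, $w=\iota(c)$ with $\dot c=ic+\delta^2\mathcal N(c)$ solves (8) up to $O(\delta^3)$. In the coordinates $w=\iota(c)+\delta^2\sigma$, $\sigma\in V^\perp$, equation (8) therefore reads
$$D\iota(c)\big(\dot c-ic-\delta^2\mathcal N(c)\big)+\delta^2(\dot\sigma+M\sigma)=O(\delta^3).$$
Since $\iota_0$ is an isomorphism from $V_+$ onto $V$,
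$$\dot c=ic+\delta^2\mathcal N(c)+O(\delta^3),\qquad\dot\sigma=-M\sigma+O(\delta).\tag{9}$$
Here $O(\delta^k)$ denotes $\delta^k$ times a smooth function of $(c,\sigma,\delta)$, for bounded $(c,\sigma)$ and small $\delta$.

**Step 2: the gain.** At $c=\xi$ we have $w_1=2\operatorname{Re}(Xe^{2it})+X_0$, with $X_0$ real and $X=-i(2i+M)^{-1}\mathbf p$. Collecting the coefficient of $e^{it}$ gives
$$\xi^*[R]_1=i(2\mathbf p-\mathbf q)^*X-\tfrac i2U(\bar\xi,\bar\xi;\xi,\xi)+iT(\bar\xi,\xi;X_0)+iU(\bar\xi,\xi;\xi,\bar\xi).$$
The last two terms are purely imaginary. Hence $\operatorname{Re}\xi^*[R]_1=-\Gamma$.

**Step 3: the choice of $F_1$.** Give $V_+$ the real inner product $\operatorname{Re}b^*c$, and let $H$ be the orthogonal complement of $i\xi$. We arrange that
$$\mathcal N(\xi)=0,\qquad\operatorname{Re}b^*D\mathcal N(\xi)b<0\quad\text{for all }b\in H\setminus\{0\}.\tag{10}$$
In the planar case let $\varrho(w)=(u\cdot w)^2$. In the elliptic case let $\varrho$ be the quadratic form in the $V_{\mathsf x}$-component of $w$ that equals $1$ on the ellipse $2\operatorname{Re}(\mathbf ae^{it})$. Set
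$$F_1(w)=\epsilon w+Sw+\nabla W(w),\qquad W=\gamma_j\varrho^{\,j},$$
where $S$ is skew, preserves $V_+$ and vanishes on $V^\perp$. Let $\overline W(c)$ be the mean of $W(w_0(t))$ over a period. It is homogeneous of degree $2j$, and
$$\mathcal N(c)=-\Pi[R]_1-\epsilon c-Sc-\tfrac12\nabla\overline W(c).$$
Choose $\epsilon,\gamma_j>0$ so that $\epsilon|\xi|^2=j\overline W(\xi)=\Gamma/2$. By Step 2 and Euler's identity, $\operatorname{Re}\xi^*\mathcal N(\xi)=0$.

We cancel the remaining components of $\mathcal N(\xi)$ with $S$. In the planar case a multiple of $M|_V$ suffices. In the elliptic case take $S(x,y)=(-\Theta y,\Theta x)$ with $\Theta$ real symmetric. This acts on $V_+$ by $\mathbf a\mapsto-i\Theta\mathbf a$. The map $\Theta\mapsto-i\Theta\mathbf a$ is injective, because $\operatorname{Re}\mathbf a$ and $\operatorname{Im}\mathbf a$ are independent. Its image is therefore the whole three-dimensional space $\{\mathbf b:\operatorname{Re}\mathbf a^*\mathbf b=0\}$.

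The vector $\nabla\overline W(\xi)$ does not depend on $j$: it is radial in the planar case, and in the elliptic case $\nabla W=\frac\Gamma2\nabla\varrho$ along the orbit. So $S$ does not depend on $j$ either. For (10), it now suffices that $D^2\overline W(\xi)$ tends to $+\infty$ on $H$ as $j\to\infty$.

In the planar case $H=\mathbb R\xi$ and $D^2\overline W(\xi)[\xi,\xi]=(2j-1)\Gamma$. In the elliptic case, for $b=(\mathbf b,i\mathbf b)$,
$$D^2\overline W(\xi)[b,b]\ge(j-1)\tfrac\Gamma2\cdot\operatorname{mean}_t\big(D\varrho(w_0)[2\operatorname{Re}(be^{it})]\big)^2 .$$
The mean vanishes only for $b\in i\mathbb R\xi$. To see this, take linear coordinates on $V_{\mathsf x}$ in which $\varrho=|x|^2$, so that $\mathbf a\cdot\mathbf a=0$. Vanishing means $\mathbf a\cdot\mathbf b=0$ and $\operatorname{Re}\mathbf a^*\mathbf b=0$, and these force $\mathbf b\in i\mathbb R\mathbf a$. So (10) holds for a fixed large $j$.

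The map $F_1$ is strongly monotone. For a saddle probe it is a signed gradient, since $W$ is a convex function of $x$ alone and $S$ comes from a bilinear form.

**Step 4: the return map.** By (9), the return map to the section $H\times V^\perp$ near $(\xi,0)$ is
$$c^+=c+2\pi\delta^2\widetilde{\mathcal N}(c)+O(\delta^3),\qquad\sigma^+=e^{-2\pi M}\sigma+O(\delta),$$
where $\widetilde{\mathcal N}(c)$ is the projection of $\mathcal N(c)$ onto $H$ along $ic$. By (10), $\widetilde{\mathcal N}(\xi)=0$ and $D\widetilde{\mathcal N}(\xi)$ has negative definite symmetric part. Also $\|e^{-2\pi M}\|<1$ on $V^\perp$.

The implicit function theorem, applied to $(\delta^{-2}(c^+-c),\ \sigma^+-\sigma)$, gives a fixed point $(\xi,0)+O(\delta)$. In the norm $\max(|c|,|\sigma|)$, the Jacobian there has norm at most
$$\max\big\{1-\kappa\delta^2+O(\delta^3),\ \|e^{-2\pi M}|_{V^\perp}\|+O(\delta)\big\}$$
for some $\kappa>0$. This is less than $1$ for small $\delta$, so the fixed point is a cycle. It has size $O(\delta)$ in the variable $z$ and hence lies in $\Omega$. ∎

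*Proof of Lemma 2.* By Lemma 1, every admissible probe has $\Gamma\le0$.

(a) Take $M=\tau I$ on $V^\perp$ and let $\tau\to\infty$. On $V$ we have $(2i+M)^{-1}=(M-2i)/3$, which is skew-Hermitian. So $6\Gamma$ tends to the left side of (6), which is therefore nonpositive. Replacing $(M|_V,\xi)$ by $(-M|_V,\bar\xi)$ gives a probe of the same kind and reverses the sign of that expression.

(b) Take the planar probe on $\operatorname{span}(u,v)$. On $\operatorname{span}(u',v')$ let $M$ be the signed gradient of $\frac\gamma2(s^2-t^2)+\omega st$, with $\gamma>0$. On the remaining directions let $M=I$. Then $M$ is normal, and $\bar\zeta$ is an eigenvector of $2i+M$ with eigenvalue $\nu=\gamma+i(2-\omega)$. This eigenvalue can be any number in the open right half-plane. As $\nu\to0$ the other eigenvalues stay away from $0$, so
$$\Gamma=-\tfrac12\operatorname{Re}\big[\overline{(2p-q)}\,p/\nu\big]+O(1).$$
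Unless $\overline{(2p-q)}\,p\in[0,\infty)$, this tends to $+\infty$ along some ray. That condition is (7). ∎

## C Proof of Theorem 1

If $\phi$ is not coupled, then $g_\phi$ is Hessian and Proposition 2 applies. Conversely, suppose no polynomial saddle problem has a cycle. Lemma 1 produces polynomial problems, so the saddle versions of (6) and (7) hold. We show that $\phi_{xxy}=\phi_{xyy}=0$, which means that $\phi$ is not coupled. The statement about (1) then follows from Proposition 1.

The tests hold for $\lambda g_\phi$ for every smooth $\lambda>0$. They are local, and they involve only the restriction of the metric to a slice with two dimensions for each player. The desired conclusion can also be checked on such slices. So assume $m=n=2$, and write $P=\nabla_{xx}\phi$ and $Q=-\nabla_{yy}\phi$.

**Step 1: $\partial_vP$ is a multiple of $P$ for every direction $v$ in $y$.** Suppose this fails on a product of discs $O$. Normalize at a point of $O$, and let $u=(\cos s,\sin s)$ and $v=(\cos t,\sin t)$. Put
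$$B=\phi_{uuv},\qquad C=\phi_{uvv},\qquad a=\tfrac13\partial_s\phi_{uuu},\qquad e=\tfrac13\partial_t\phi_{vvv}.$$
We can write $B=\beta_0(t)+\operatorname{Re}(\beta(t)e^{2is})$, where $\beta_0$ and $\beta$ are linear in $v$. Our supposition says that $\beta\not\equiv0$.

Apply (7) with $u'=\pm\partial_su$ and $v'=\partial_tv$. Then
$$p=(\tfrac12C_t\pm a)+i(e\pm\tfrac12B_s),\qquad q=\pm(a+C_s)+i(e+B_t).$$
Since $\operatorname{Im}p\bar q=0$ for both signs,
$$eC_s=aB_t,\qquad B_s(a+C_s)=C_t(e+B_t).\tag{11}$$
The function $a(s)$ has only odd harmonics. If $a\not\equiv0$, then $aB_t$ has degree at least $3$ in $s$ for some $t$, whereas $eC_s$ has degree at most $1$. Hence $a\equiv0$, so $\phi_{xxx}=0$ on $O$ and $eC_s\equiv0$.

*Case 1: $e\not\equiv0$ at some point of $O$.* There $C_s\equiv0$, and so $C\equiv0$ because $C$ is linear in $u$. Thus $p/i=e\pm\frac12B_s$ and $q/i=e+B_t$ are real. By (7), $e+B_t$ vanishes at any $(s,t)$ near which $p/i$ takes arbitrarily small values of both signs. Since $e(t+\pi)=-e(t)$, the function $e$ changes sign at an isolated zero $t_0$.

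If $\beta(t_0)=0$, then every point $(s,t_0)$ is of this kind, because $e$ is the average of the two values of $p/i$. So $\beta'(t_0)=0$ as well.

If $\beta(t_0)\ne0$, then $0<|e(t)|<|\beta(t)|$ for $t\ne t_0$ near $t_0$. For each such $t$, the function $\frac12B_s$ crosses $\pm e$ at four distinct values of $e^{2is}$. The expression $e+\beta_0'+\operatorname{Re}(\beta'e^{2is})$ vanishes at all four, so $\beta'(t)=0$.

Since $\beta''=-\beta$, both alternatives give $\beta\equiv0$, a contradiction.

*Case 2: $e\equiv0$ throughout $O$.* Wherever $B_s\ne0$, comparing imaginary parts gives $q/p=\pm2B_t/B_s$. So (7) and continuity give $|B_t|\le|B_s|$ everywhere. When $\beta(t)\ne0$, evaluate this at the $s$ with $\beta e^{2is}=\pm|\beta|$. There $B_s=0$, and so $\beta_0'\pm|\beta|'=0$. Thus $\beta_0\equiv0$ and $|\beta|$ is a positive constant. In coordinate-free terms, on $O$,
$$\operatorname{tr}(P^{-1}\partial_vP)=0,\qquad v\mapsto\operatorname{tr}\big((P^{-1}\partial_vP)^2\big)\ \text{ is a positive multiple of }Q.\tag{12}$$
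On $O$ the matrix $P$ does not depend on $x$. So $Q$ depends on $x$ only through a scalar factor, which means $C_t\equiv0$. Now (11) gives $B_sC_s\equiv0$, and hence $C\equiv0$. Therefore $\phi_{xyy}=0$ on $O$, and $P$ is affine in $y$. Differentiating the first identity in (12) along $v$ gives $\operatorname{tr}((P^{-1}\partial_vP)^2)=0$, which contradicts the second.

**Step 2: reduction to a product metric.** By Step 1, $P=l\,\nabla^2\psi(x)$, where $\psi=\phi(\cdot,y_0)$ and $l>0$. Symmetry of $\phi_{xxx}$ gives $\partial_{u'}l\;\psi_{uu}=\partial_ul\;\psi_{uu'}$. Choosing $u\ne0$ with $\psi_{uu'}=0$ shows that $l=l(y)$. Exchanging the players gives $Q=k(x)\nabla^2h(y)$.

Computing $\phi_{xxvv}$ in two ways gives $\partial_v^2l\,\nabla^2\psi=-\partial_v^2h\,\nabla^2k$. So $\nabla^2k$ is a multiple of $\nabla^2\psi$. Dividing $g_\phi$ by $kl$, we see that the product metric
$$\widetilde P(x)\oplus\widetilde Q(y)=\frac{\nabla^2\psi(x)}{k(x)}\oplus\frac{\nabla^2h(y)}{l(y)}$$
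satisfies (6) and (7). By symmetry between the players, it remains to show that $k$ is constant.

**Step 3: the balance test separates.** Normalize the product metric at a point. For $\mathbf a\in\mathbb C^2$ define
$$\mathcal E_P(\mathbf a)=\operatorname{Im}\big[3U(\mathbf a,\mathbf a;\bar{\mathbf a},\bar{\mathbf a})-4\,T(\cdot,\mathbf a;\mathbf a)^*\,T(\mathbf a,\mathbf a;\cdot)\big],$$
where $T$ and $U$ are computed from $\widetilde P$. Define $\mathcal E_Q$ in the same way from $\widetilde Q$. Both are invariant under $\mathbf a\mapsto e^{i\theta}\mathbf a$ and change sign under conjugation.

For $J\in O(2)$, apply (6) to the elliptic probe with $\xi=(\mathbf a,iJ\mathbf a)$ and $M(x,y)=(-J^\top y,Jx)$. This gives
$$\mathcal E_P(\mathbf a)+\mathcal E_Q(J\mathbf a)+2\operatorname{Re}\mathbf q^*M\mathbf p=0 .$$
Replacing $J$ by $-J$ negates only the last term, so $\mathcal E_P(\mathbf a)+\mathcal E_Q(J\mathbf a)=0$. Some reflection $J$ maps $\mathbf a$ to a unimodular multiple of $\bar{\mathbf a}$, as one sees by choosing a phase that makes the real and imaginary parts of $\mathbf a$ orthogonal. Comparing this $J$ with $J=I$ gives $\mathcal E_P(\mathbf a)=0$.

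**Step 4: $k$ is constant.** Rescale $k$ and $\psi$ by the same constant, so that $k=1$ and $\nabla^2\psi=I$ at the chosen point. Suppose $\alpha:=\nabla(1/k)\ne0$ there, and rotate so that $\alpha=(0,\alpha_2)$. By Step 2, $\nabla^2(1/k)$ equals $2\alpha\alpha^\top$ plus a multiple of $I$. With $A=\nabla^3\psi$,
$$T(\cdot,\mathbf a;\mathbf a)=A(\mathbf a,\mathbf a,\cdot)+(\alpha\cdot\mathbf a)\mathbf a,\qquad T(\mathbf a,\mathbf a;\cdot)=A(\mathbf a,\mathbf a,\cdot)+(\mathbf a\cdot\mathbf a)\alpha,$$
$$\operatorname{Im}U(\mathbf a,\mathbf a;\bar{\mathbf a},\bar{\mathbf a})=2\operatorname{Im}\big[(\alpha\cdot\bar{\mathbf a})^2(\mathbf a\cdot\mathbf a)+(\alpha\cdot\bar{\mathbf a})A(\mathbf a,\mathbf a,\bar{\mathbf a})\big].$$
Hence
$$\tfrac12\mathcal E_P(\mathbf a)=\operatorname{Im}\Big[(\mathbf a\cdot\mathbf a)\big((\alpha\cdot\bar{\mathbf a})^2-2A(\bar{\mathbf a},\bar{\mathbf a},\alpha)\big)+(\alpha\cdot\bar{\mathbf a})A(\mathbf a,\mathbf a,\bar{\mathbf a})\Big].$$
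Put $\mathbf a=(1,\tau)$ with $\tau\notin\mathbb R$ and divide by $\alpha_2$. Step 3 then says
$$(A_{111}-4A_{122})\operatorname{Im}\bar\tau+(\alpha_2+3A_{112}-2A_{222})\operatorname{Im}(\bar\tau^2)+5A_{122}|\tau|^2\operatorname{Im}\bar\tau=0 .$$
The three terms have different degrees in $\tau$. So $A_{111}=A_{122}=0$ and $2A_{222}-3A_{112}=\alpha_2$.

Finally, apply (7) with $u=(1,\sqrt2)/\sqrt3$, $u'=(-\sqrt2,1)/\sqrt3$ and any orthonormal $v,v'$. We find
$$\operatorname{Re}p=A(u,u,u')=\frac{2A_{222}-3A_{112}}{3\sqrt3}=\frac{\alpha_2}{3\sqrt3},\qquad\operatorname{Re}q=A(u,u,u')+\alpha\cdot u'=\frac{4\alpha_2}{3\sqrt3}.$$
Thus $p\ne0$, and if $q/p$ is real it equals $4$. This contradicts (7). So $k$ is constant, and likewise $l$. ∎

## D Proof of Theorem 2

By Proposition 2 the two alternatives exclude each other. Suppose no polynomial problem has a cycle, so that (6) holds for every planar probe.

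**Step 1: the planar identity.** Let $\mathcal C=\{\xi\in\mathbb C^N\setminus\{0\}:\xi\cdot\xi=0\}$. Every $\xi\in\mathcal C$ is a positive multiple of the vector of a planar probe. The vectors $\xi$ and $\bar\xi$ form an orthogonal basis of the complexified plane $V$, and $M-2i$ acts on them by $-3i$ and $-i$. The $\bar\xi$-components of $\mathbf p$ and $\mathbf q$ coincide, so they contribute nothing to (6). What remains is
$$\operatorname{Im}\big[(\xi\cdot\bar\xi)\,U(\xi,\xi;\bar\xi,\bar\xi)-2\,T(\xi,\xi;\bar\xi)\,T(\xi,\bar\xi;\bar\xi)\big]=0\qquad(\xi\in\mathcal C).\tag{13}$$

**Step 2: a pointwise dichotomy.** We claim that at each point there is a real covector $\alpha$ for which one of the following holds:

- (K) $T(h,h;h)=\alpha(h)\,g(h,h)$ for all $h$;
- (H) $T(a,b;c)-\alpha(c)\,g(a,b)$ is symmetric in $a,b,c$.

First let $N\ge3$, so that $\mathcal C$ is a connected complex manifold. Consider the polynomial
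$$(\xi\cdot\zeta)\big[U(\xi,\xi;\zeta,\zeta)-U(\zeta,\zeta;\xi,\xi)\big]-2\big[T(\xi,\xi;\zeta)T(\xi,\zeta;\zeta)-T(\zeta,\zeta;\xi)T(\zeta,\xi;\xi)\big].$$
By (13) it vanishes on $\{\zeta=\bar\xi\}$, a maximal totally real submanifold of $\mathcal C\times\mathcal C$. By the identity theorem it vanishes on all of $\mathcal C\times\mathcal C$.

Differentiate in $\zeta$ at $\zeta=\xi$ along a tangent vector $\eta$, so $\eta\cdot\xi=0$. Both factors of the first product vanish at $\zeta=\xi$, and we obtain
$$T(\xi,\xi;\xi)\,\big[T(\xi,\xi;\eta)-T(\eta,\xi;\xi)\big]=0 .$$
If the first factor vanishes on all of $\mathcal C$, then the cubic $T(h,h;h)$ is divisible by the irreducible quadratic $h\cdot h$. This is (K).

Otherwise the first factor is nonzero on a dense subset of $\mathcal C$, so the second vanishes identically. Put $c(h)=T(h,h;\cdot)-T(\cdot,h;h)$, and note that $c(h)\cdot h=0$. For a real unit vector $e$, the quadratic form $h\mapsto c(h)\cdot e$ vanishes on all null vectors orthogonal to $e$. It is therefore a multiple of $|h|^2$ on $e^\perp$. For $N=2$ this last statement is automatic, so the rest of the argument covers that case too.

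Taking the trace shows that the multiple is $\alpha\cdot e$, where $\alpha=\frac1{N-1}\sum_jc(e_j)$ for any orthonormal basis $(e_j)$. Hence $c(h)=|h|^2\alpha-(\alpha\cdot h)h$. So $T'(a,b;c):=T(a,b;c)-\alpha(c)\,a\cdot b$ satisfies $T'(h,h;e)=T'(e,h;h)$. By polarization, each of $T'(a,b;c)$, $T'(b,c;a)$ and $T'(c,a;b)$ is the mean of the other two. They are therefore equal, which is (H).

In either case $\alpha$ is a contraction of $T$ with $g^{-1}$. So the sets on which (K) and (H) hold are zero sets of analytic functions. They cover the connected set $\Omega$, and hence one of them is all of $\Omega$.

**Step 3: the form $\alpha$ is closed.** Multiplying $g$ by $\lambda>0$ preserves the absence of cycles and replaces $\alpha$ by $\alpha+d\log\lambda$. To compute $d\alpha$ at the normalized point, we may therefore assume $\alpha(0)=0$.

Then the product of the two $T$-terms in (13) is real. It equals $|T(\xi,\xi;\bar\xi)|^2$ under (H), and $-2|T(\xi,\bar\xi;\xi)|^2$ under (K). So (13) says that $U(\xi,\xi;\bar\xi,\bar\xi)$ is real.

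Now differentiate (H), or the polarized form of (K), in the direction $\bar\xi$, and use $\xi\cdot\xi=0$. This gives, respectively,
$$U(\xi,\xi;\bar\xi,\bar\xi)=U(\xi,\bar\xi;\xi,\bar\xi)-|\xi|^2\,\partial_{\bar\xi}\alpha(\xi),$$
$$U(\xi,\xi;\bar\xi,\bar\xi)=-2U(\xi,\bar\xi;\xi,\bar\xi)+2|\xi|^2\,\partial_{\bar\xi}\alpha(\xi).$$
The number $U(\xi,\bar\xi;\xi,\bar\xi)$ is real, so $\operatorname{Im}\partial_{\bar\xi}\alpha(\xi)=0$ in both cases. For $\xi=u+iv$ this reads $\partial_u\alpha(v)=\partial_v\alpha(u)$. Thus $d\alpha=0$.

Since $\Omega$ is convex, $\alpha=d\log\lambda$ for some smooth $\lambda>0$. Let $g_0=g/\lambda$. Under (K), $g_0$ is Killing. Under (H), $\partial_cg_0(a,b)$ is symmetric in $a,b,c$, and two applications of the Poincaré lemma give $g_0=\nabla^2\psi$. ∎
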